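\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof of Stochastic ADMM for Ptychography with Weighted Difference of Anisotropic and Isotropic Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ptychography recovers an image and a probe from many overlapping phaseless scans. Bui and Di introduced a stochastic alternating direction method of multipliers for a regularized model of this problem. Their main theorem states that a subsequence of the iterates almost surely accumulates at a Karush--Kuhn--Tucker point, provided that the probe and image stay bounded and the multiplier increments are square summable. We give a short, self-contained proof. Four identities, read directly from the updates, give both the boundedness of the iterates and four of the six optimality conditions. The other two follow from one descent inequality and a partition of the iterations into windows. The proof covers both noise models and all batch sizes. It needs no formula for the proximal operator of the regularizer and no Lipschitz bound on the step sizes.
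\end{abstract}

\section{Introduction}

In ptychography, a coherent probe illuminates overlapping parts of a specimen, and a detector records the intensity of each diffraction pattern. The specimen, and often the probe, must be computed from these intensities. The problem is nonconvex, and when there are many scans it is natural to process only a few of them at a time.

The alternating direction method of multipliers (ADMM) was applied to ptychography in \cite{wen} and to phase retrieval with total variation in \cite{chang16,chang18}. Under assumptions on the iterates, these papers obtain subsequential convergence to Karush--Kuhn--Tucker (KKT) points. A convergent ADMM for an unknown probe is given in \cite{chang19}. Among methods that sample the scans, the ptychographical iterative engines were analyzed as stochastic gradient methods in \cite{melnyk22,melnyk23}, and a mini-batch gradient method was recently tested at large scale in \cite{muriithi}.

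Bui and Di \cite{BD} combined ADMM with sampling for a model regularized by the weighted difference of anisotropic and isotropic total variation (AITV) \cite{lou}. Their convergence result is \cite[Theorem 3.5]{BD}, and theirs is the only proof of it that we know. It bounds the variables case by case through explicit proximal formulas, one of which needs a separate appendix. It then computes Lipschitz constants, establishes descent in expectation, and checks the KKT conditions one at a time along nested subsequences.

Any proof must handle two features of the algorithm. The variables attached to a scan stay frozen until that scan is drawn again, and the waiting times are unbounded. Also, the probe and the image have unrelated step sizes, so their gradients might be small at different times. Unbounded waiting times are treated in \cite{yang} for a block method without multipliers. Block stochastic gradient steps are analyzed in \cite{xuyin}, with step sizes that are comparable across blocks.

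In this work, we prove the theorem by a shorter route. Four identities replace both the case analysis for boundedness and most of the passage to the limit. A single partition of time into windows deals with both features above. The descent inequality is that of \cite{BD}, but we apply it along each sample path, as in \cite{RS,BT}. Expressing a multiplier through the optimality condition of a subproblem is standard for nonconvex ADMM \cite{hong,wang,chang19}. Windows of fixed total step size are classical in stochastic approximation \cite{KC}; see also \cite{qiu}. What we add is the way these tools are combined, in particular Lemma \ref{lem:windows} and its use in the last step of the proof.

Section \ref{sec:model} recalls the model and the algorithm. Section \ref{sec:convergence} states the results and compares them with \cite{BD}, and Section \ref{sec:conclusion} concludes. Appendix \ref{sec:proofs} contains the complete proofs.

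\section{Mathematical Model}\label{sec:model}

We regard complex vector spaces as real Euclidean spaces with inner product $\langle p,q\rangle=\operatorname{Re}(p^*q)$ and norm $\|\cdot\|$, and we take gradients in this sense. They agree with the gradient formulas in \cite{BD}. The product $\circ$, as well as moduli, roots, quotients and inequalities of vectors, are entrywise.

The symbol $\partial$ denotes the limiting subdifferential. We use three basic facts about a globally Lipschitz function $h$ \cite[Chapters 8--10]{RW}: its subgradients are uniformly bounded; the graph of $\partial h$ is closed; and $-\nabla q(v)\in\partial h(v)$ whenever $q$ is smooth and $v$ minimizes $h+q$. From probability we use the first Borel--Cantelli lemma and the almost sure (a.s.) convergence of martingales that are bounded in $L^2$ \cite{williams}.

Let $\omega\in\mathbb C^{m^2}$ be the probe, $z\in\mathbb C^{n^2}$ the image, and $x=(\omega,z)$. For $j=1,\dots,N$, the measurement $d_j\ge0$ is a noisy version of $|\mathcal A_j(x)|^2$, where
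\[
\mathcal A_j(x)=\mathcal F(\omega\circ S_jz),
\]
$\mathcal F$ is the unitary Fourier transform, and the matrix $S_j$ extracts the $j$th scanned region. The fidelity term is either the amplitude Gaussian metric (AGM) or the intensity Poisson metric (IPM):
\[
B_j(u_j)=
\begin{cases}
\frac12\big\||u_j|-\sqrt{d_j}\big\|^2, & \text{AGM},\\[3pt]
\frac12\big\langle |u_j|^2-d_j\circ\log|u_j|^2,\mathbf 1\big\rangle, & \text{IPM}.
\end{cases}
\]
Where an entry of $d_j$ is zero, the corresponding entries of $d_j\circ\log|u_j|^2$ and $d_j/|u_j|$ are read as zero.

\subsection{AITV model}

Let $D$ be the discrete gradient, a linear map that assigns a vector in $\mathbb C^2$ to each pixel. For $\lambda>0$ and $\alpha\in[0,1]$, the model of \cite{BD} is
\[
\min_x\ \sum_{j=1}^N B_j(\mathcal A_j(x))+\lambda R(Dz),
\qquad
R(v)=\sum_{i=1}^{n^2}\big(\|v_i\|_1-\alpha\|v_i\|_2\big).
\]
The proof uses only that $R$ is globally Lipschitz. Introduce the constraints $u_j=\mathcal A_j(x)$ and $v=Dz$ with multipliers $\Omega=(\Lambda,y)$, and write $W=(u,\omega,v,z,\Lambda,y)$. For $\beta_1,\beta_2>0$, the augmented Lagrangian is
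\begin{equation}\label{eq:L}
\begin{aligned}
\mathcal L(W)={}&\sum_{j=1}^N\Big[B_j(u_j)+\langle\Lambda_j,u_j-\mathcal A_j(x)\rangle+\frac{\beta_1}{2}\|u_j-\mathcal A_j(x)\|^2\Big]\\
&+\lambda R(v)+\langle y,v-Dz\rangle+\frac{\beta_2}{2}\|v-Dz\|^2.
\end{aligned}
\end{equation}
Throughout, $\theta$ stands for either of the blocks $\omega$ and $z$. The function $\mathcal L$ is quadratic in $\theta$, and $\nabla_\theta\mathcal L$ is a polynomial in the real coordinates of $W$.

\subsection{Stochastic ADMM}

Put
\[
W_\omega^t=(u^{t+1},\omega^t,v^t,z^t,\Omega^t),\qquad
W_z^t=(u^{t+1},\omega^{t+1},v^{t+1},z^t,\Omega^t),\qquad
g_\theta^t=\nabla_\theta\mathcal L(W_\theta^t),
\]
and let $\tilde g_\theta^t$ be a stochastic estimator of $g_\theta^t$.

\begin{algo}[\cite{BD}]\label{alg}
Fix $W^0$, a batch size $1\le b\le N$, and deterministic step sizes $\delta_\omega^t,\delta_z^t>0$. For $t=0,1,\dots$, perform the following steps.
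\begin{enumerate}
\item Draw a $b$-element set $n^t\subset\{1,\dots,N\}$ uniformly and independently of the past.
\item For $j\in n^t$, let $u_j^{t+1}$ minimize $B_j(u_j)+\langle\Lambda_j^t,u_j\rangle+\frac{\beta_1}{2}\|u_j-\mathcal A_j(x^t)\|^2$. For $j\notin n^t$, keep $u_j^{t+1}=u_j^t$.
\item Set $\omega^{t+1}=\omega^t-\delta_\omega^t\tilde g_\omega^t$.
\item Let $v^{t+1}$ minimize $\lambda R(v)+\langle y^t,v\rangle+\frac{\beta_2}{2}\|v-Dz^t\|^2$.
\item Set $z^{t+1}=z^t-\delta_z^t\tilde g_z^t$.
\item For $j\in n^t$, set $\Lambda_j^{t+1}=\Lambda_j^t+\beta_1(u_j^{t+1}-\mathcal A_j(x^{t+1}))$. For $j\notin n^t$, keep $\Lambda_j^{t+1}=\Lambda_j^t$. Set $y^{t+1}=y^t+\beta_2(v^{t+1}-Dz^{t+1})$.
\end{enumerate}
\end{algo}

Step 2 avoids the singularities of $B_j$. To see this, let $d>0$ and $p$ be corresponding entries of $d_j$ and $\mathcal A_j(x^t)-\Lambda_j^t/\beta_1$. The minimizing entry has the phase of $p$ (any phase if $p=0$), and its modulus $r$ satisfies $(1+\beta_1)r=\beta_1|p|+\sqrt d$ for AGM and $(1+\beta_1)r=\beta_1|p|+d/r$ for IPM. In both cases,
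\begin{equation}\label{eq:U}
u_j^{t+1}\in U_j:=\Big\{u_j:\ |u_j|\ge\frac{\sqrt{d_j}}{1+\beta_1}\Big\}\qquad\text{for } j\in n^t.
\end{equation}
The set $U_j$ is closed. The function $B_j$ is smooth near $U_j$, because an entry with $d=0$ contributes only half its squared modulus.

\section{Convergence Analysis}\label{sec:convergence}

Following \cite{BD}, we call $W$ a KKT point of \eqref{eq:L} if, for all $j$,
\begin{subequations}\label{eq:kkt}
\begin{align}
u_j&=\mathcal A_j(x),\label{kkt:a}\\
v&=Dz,\label{kkt:b}\\
-\Lambda_j&\in
\begin{cases}
\partial|u_j|\circ(|u_j|-\sqrt{d_j}),&\text{AGM},\\
\partial|u_j|\circ(|u_j|-d_j/|u_j|),&\text{IPM},
\end{cases}\label{kkt:c}\\
-y&\in\lambda\,\partial R(v),\label{kkt:d}\\
\nabla_\omega\mathcal L(W)&=0,\label{kkt:e}\\
\nabla_z\mathcal L(W)&=0.\label{kkt:f}
\end{align}
\end{subequations}
For $u_j\in U_j$, condition \eqref{kkt:c} is simply $-\Lambda_j=\nabla B_j(u_j)$.

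Let $\mathcal H_t$ be the $\sigma$-algebra generated by $n^0,\dots,n^{t-1}$ and $W^0,\dots,W^t$. The following conditions are Assumption 3.1 of \cite{BD} and part of the step size condition there.

\begin{assumption}\label{ass}
There are constants $c_1,c_2,c_3>0$ such that, for $\theta\in\{\omega,z\}$,
\begin{enumerate}[label=(\alph*)]
\item $\mathbb E[\tilde g_\theta^t\mid\mathcal H_t,W_\theta^t]=g_\theta^t$ for all $t$;
\item $\mathbb E[\|\tilde g_\theta^t\|^2\mid\mathcal H_t,W_\theta^t]\le c_1\mathcal L(W_\theta^t)+(c_2+1)\|g_\theta^t\|^2+c_3$ for all $t$;
\item $\sum_t\delta_\theta^t=\infty$ and $\sum_t(\delta_\theta^t)^2<\infty$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass} is in force from now on. The two hypotheses that \cite{BD} places on the iterates define the event
\[
\mathcal E=\Big\{\sup_t\|x^t\|<\infty\ \text{ and }\ \sum_t\|\Omega^{t+1}-\Omega^t\|^2<\infty\Big\}.
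\]

Let $\delta^t=\delta_\omega^t+\delta_z^t$. Cut the nonnegative integers into consecutive \emph{windows} $I_0,I_1,\dots$, ending each window as soon as its values of $\delta^t$ add up to at least $1$. Thus
\begin{equation}\label{eq:window}
1\le\sum_{t\in I_k}\delta^t\le\kappa:=1+\max_t\delta^t.
\end{equation}
Lemma \ref{lem:windows} gives two elementary properties of the windows. Lemma \ref{lem:bounded} bounds the iterates, and Lemma \ref{lem:descent} shows that $x^t$ hardly moves across two adjacent windows. Proposition \ref{prop:limits} then yields the first four KKT conditions, and Theorem \ref{thm:main} adds the last two.

\begin{lemma}\label{lem:windows}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Almost surely, $\bigcup_{t\in I_k}n^t=\{1,\dots,N\}$ for all large $k$.
\item Let $\gamma_\omega^t,\gamma_z^t\ge0$ be numbers with $\sum_t(\delta_\omega^t\gamma_\omega^t+\delta_z^t\gamma_z^t)<\infty$, and let $\epsilon>0$. Then there are arbitrarily large $k$ with $\min_{t\in I_k}\gamma_\omega^t<\epsilon$ and $\min_{t\in I_{k+1}}\gamma_z^t<\epsilon$.
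\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bounded}
Almost surely on $\mathcal E$, the sequences $W^t$ and $g_\theta^t$ are bounded, and $\mathcal L(W^t)$ and $\mathcal L(W_\theta^t)$ are bounded from some iteration on.
\end{lemma}

\begin{lemma}\label{lem:descent}
Almost surely on $\mathcal E$,
\begin{gather}
G:=\sum_t\big(\delta_\omega^t\|g_\omega^t\|^2+\delta_z^t\|g_z^t\|^2\big)<\infty,\label{eq:G}\\
\lim_{k\to\infty}\ \max_{s,t\in I_k\cup I_{k+1}}\|x^s-x^t\|=0.\label{eq:slow}
\end{gather}
\end{lemma}

\begin{proposition}\label{prop:limits}
Almost surely on $\mathcal E$, every accumulation point of $\{W^t\}$ satisfies \eqref{kkt:a}--\eqref{kkt:d} with $u_j\in U_j$ for all $j$, and $g_\theta^t-\nabla_\theta\mathcal L(W^t)\to0$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\{W^t\}$ be the iterates of Algorithm \ref{alg} under Assumption \ref{ass}. There is a deterministic sequence $t_1<t_2<\cdots$ such that, almost surely on $\mathcal E$, the subsequence $\{W^{t_i}\}$ is bounded and each of its accumulation points satisfies \eqref{kkt:a}--\eqref{kkt:f}.
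\end{theorem}

\begin{remark}
Taking $\mathbb P(\mathcal E)=1$ gives \cite[Theorem 3.5]{BD}. That theorem also assumes $\delta_\theta^t<2/L_\theta$ for certain Lipschitz constants $L_\theta$, which we do not need. The bounds in the definition of $\mathcal E$ may depend on the sample path.
\end{remark}

\begin{remark}
Lemma \ref{lem:windows} also replaces two steps that are not fully justified in \cite{BD}. First, the proof there uses the update equations of $u_j$ and $\Lambda_j$ along a chosen subsequence, although scan $j$ need not be drawn at those iterations. Part (i) removes this difficulty. Second, it extracts one subsequence from two separate $\liminf$ statements, one for each gradient. Summability alone does not allow this. For example, take $(\delta_\omega^t,\delta_z^t,\gamma_\omega^t,\gamma_z^t)$ to be $(t^{-1},t^{-2},0,1)$ for even $t\ge2$ and $(t^{-2},t^{-1},1,0)$ for odd $t$. The series in part (ii) converges, yet $\gamma_\omega^t+\gamma_z^t=1$. Part (ii) provides two nearby times instead, and these suffice.
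\end{remark}

\begin{remark}
If the probe is known, the algorithm keeps $\omega$ fixed and \eqref{kkt:e} is no longer an optimality condition. Set $\delta_\omega^t=0$ and $\tilde g_\omega^t=g_\omega^t$. Lemma \ref{lem:windows}(ii) is then unnecessary: in Section \ref{sec:final}, choose any increasing $t_i$ with $\gamma_z^{t_i}<2^{-i}$. The other five conditions follow as before.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence theorem of Bui and Di from four identities, one descent inequality, and a partition of time into windows. The regularizer enters only through its Lipschitz continuity, and the noise model only through its smoothness near the sets $U_j$.

The hypotheses come from \cite{BD}, and we have not verified them for any particular gradient estimator. For an unknown probe they are restrictive. At a KKT point, the bilinearity of $\mathcal A_j$ and Euler's identity for the positively homogeneous function $R$ give
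\[
0=\langle\nabla_\omega\mathcal L,\omega\rangle-\langle\nabla_z\mathcal L,z\rangle=\langle y,v\rangle=-\lambda R(Dz),
\]
so the image is constant when $\alpha<1$. The cause is the rescaling $(\omega,z)\mapsto(c\omega,z/c)$, which preserves the fidelity term and shrinks the regularizer for $c>1$. This is a further reason to study the box-constrained model suggested in \cite{BD}.

\appendix
\section{Proofs of Section \ref{sec:convergence}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:windows}}
\begin{proof}
(i) By \eqref{eq:window} and the Cauchy--Schwarz inequality, $1\le|I_k|\sum_{t\in I_k}(\delta^t)^2$. A given scan is therefore missed throughout $I_k$ with probability
\[
(1-b/N)^{|I_k|}\le e^{-|I_k|/N}\le\frac{N}{|I_k|}\le N\sum_{t\in I_k}(\delta^t)^2.
\]
This is summable in $k$, so the Borel--Cantelli lemma applies.

(ii) Call a window \emph{red} if it contains a $t$ with $\gamma_\omega^t<\epsilon$, and \emph{blue} if it contains a $t$ with $\gamma_z^t<\epsilon$. It may be both. A window with neither color contributes at least $\epsilon$ to the series, so there are only finitely many such windows. Each color occurs infinitely often, because $\sum_t\delta_\theta^t=\infty$. Start from any red window beyond all the uncolored ones, and let $I_{k+1}$ be the first blue window after it. Then $I_k$ is red.
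\end{proof}

\subsection{Proof of Lemma \ref{lem:bounded}}
\begin{proof}
Fix a sample path in $\mathcal E$ on which Lemma \ref{lem:windows}(i) holds. For large $t$, let $\tau=\tau_j(t)$ be the last iteration before $t$ with $j\in n^\tau$. Then $\Lambda_j^t=\Lambda_j^{\tau+1}$, and $u_j^t=u_j^{\tau+1}\in U_j$ by \eqref{eq:U}. The optimality conditions of Steps 2 and 4 read
\[
0=\nabla B_j(u_j^t)+\Lambda_j^\tau+\beta_1(u_j^t-\mathcal A_j(x^\tau)),\qquad
0\in\lambda\,\partial R(v^t)+y^{t-1}+\beta_2(v^t-Dz^{t-1}).
\]
Rearranging Step 6 and substituting it into these conditions gives
\begin{subequations}\label{eq:id}
\begin{align}
u_j^t&=\mathcal A_j(x^{\tau+1})+(\Lambda_j^{\tau+1}-\Lambda_j^\tau)/\beta_1,\label{id:a}\\
v^t&=Dz^t+(y^t-y^{t-1})/\beta_2,\label{id:b}\\
-\Lambda_j^t&=\nabla B_j(u_j^t)+\beta_1\big(\mathcal A_j(x^{\tau+1})-\mathcal A_j(x^\tau)\big),\label{id:c}\\
-y^t&\in\lambda\,\partial R(v^t)+\beta_2D(z^t-z^{t-1}).\label{id:d}
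\end{align}
\end{subequations}
On $\mathcal E$, the first two relations bound $u^t$ and $v^t$. Hence $u_j^t$ stays in a compact subset of $U_j$, on which $\nabla B_j$ is bounded. Since $\partial R$ is bounded too, the last two relations bound $\Lambda^t$ and $y^t$. So $W^t$ and $W_\theta^t$ eventually lie in a compact set on which $\mathcal L$ and $\nabla_\theta\mathcal L$ are finite and continuous.
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\begin{proof}
Let $\xi_\theta^t=\tilde g_\theta^t-g_\theta^t$, which is $\mathcal H_{t+1}$-measurable. We first show that the series
\begin{equation}\label{eq:noise}
\sum_t\delta_\theta^t\xi_\theta^t,\qquad
\sum_t\delta_\theta^t\langle g_\theta^t,\xi_\theta^t\rangle,\qquad
\sum_t(\delta_\theta^t)^2\|\xi_\theta^t\|^2
\end{equation}
converge a.s.\ on $\mathcal E$. For a positive integer $M$, let $\chi^t$ be the indicator of the event $\{\mathcal L(W_\theta^t)\le M,\ \|g_\theta^t\|\le M\}$. By Assumption \ref{ass}(a) and (b), conditionally on $\mathcal H_t$ and $W_\theta^t$, the vector $\chi^t\xi_\theta^t$ has mean zero and second moment at most $c_1M+c_2M^2+c_3$. Insert the factor $\chi^t$ into \eqref{eq:noise}. Since $\sum_t(\delta_\theta^t)^2<\infty$, the first two series become martingales bounded in $L^2$, and the third has finite mean. So a.s.\ all three converge for every $M$. By Lemma \ref{lem:bounded}, a.s.\ on $\mathcal E$ there is an $M$ with $\chi^t=1$ for all large $t$, and the claim follows.

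Now fix such a sample path and a large $t$. The constant $C$ below may depend on the path but not on $t$. Steps 2 and 4 do not increase $\mathcal L$. Step 6 increases it by exactly $\|\Lambda^{t+1}-\Lambda^t\|^2/\beta_1+\|y^{t+1}-y^t\|^2/\beta_2$. Since $\mathcal L$ is quadratic in $\theta$ with bounded coefficients, the update of $\theta$ increases it by at most $\langle g_\theta^t,\theta^{t+1}-\theta^t\rangle+C\|\theta^{t+1}-\theta^t\|^2$, where $\theta^{t+1}-\theta^t=-\delta_\theta^t(g_\theta^t+\xi_\theta^t)$. Adding these contributions gives
\begin{align*}
\sum_\theta\delta_\theta^t\|g_\theta^t\|^2\le{}&\mathcal L(W^t)-\mathcal L(W^{t+1})+C\|\Omega^{t+1}-\Omega^t\|^2\\
&+\sum_\theta\Big[C(\delta_\theta^t)^2\|g_\theta^t+\xi_\theta^t\|^2-\delta_\theta^t\langle g_\theta^t,\xi_\theta^t\rangle\Big].
\end{align*}
Summed over large $t$, the right side has bounded partial sums, by Lemma \ref{lem:bounded}, the definition of $\mathcal E$, Assumption \ref{ass}(c), and \eqref{eq:noise}. This proves \eqref{eq:G}.

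For $s<t$ in $I_k\cup I_{k+1}$, the Cauchy--Schwarz inequality and \eqref{eq:window} give
\[
\|\theta^t-\theta^s\|\le\Big(2\kappa\sum_{r\ge s}\delta_\theta^r\|g_\theta^r\|^2\Big)^{1/2}+\Big\|\sum_{r=s}^{t-1}\delta_\theta^r\xi_\theta^r\Big\|.
\]
Both series converge, so the Cauchy criterion yields \eqref{eq:slow}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}
\begin{proof}
Let $t\in I_{k+1}$ with $k$ large. By Lemma \ref{lem:windows}(i), the indices $\tau$, $\tau+1$, $t-1$ and $t$ in \eqref{eq:id} all lie in $I_k\cup I_{k+1}$. We have \eqref{eq:slow} and $\Omega^{t+1}-\Omega^t\to0$, and $\mathcal A_j$ is Lipschitz on bounded sets. So the last term in each line of \eqref{eq:id} tends to zero, and
\begin{equation}\label{eq:residual}
u_j^t-\mathcal A_j(x^t)\to0,\qquad v^t-Dz^t\to0.
\end{equation}
Since $\nabla B_j$ is continuous on the closed set $U_j$ and $\partial R$ has closed graph, every accumulation point satisfies \eqref{kkt:a}--\eqref{kkt:d} with $u_j\in U_j$.

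By \eqref{eq:slow} and \eqref{eq:residual}, the increments of $x^t$, $u^t$ and $v^t$ tend to zero. Hence $W_\theta^t-W^t\to0$. The polynomial map $\nabla_\theta\mathcal L$ is uniformly continuous on bounded sets, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:final}
\begin{proof}
Boundedness is part of Lemma \ref{lem:bounded}. With $G$ as in \eqref{eq:G}, put
\[
\gamma_\theta^t=\mathbb E\bigg[\frac{\|g_\theta^t\|^2}{1+G}\bigg],
\]
where the quotient is zero if $G=\infty$. Then $\sum_t(\delta_\omega^t\gamma_\omega^t+\delta_z^t\gamma_z^t)\le1$. Lemma \ref{lem:windows}(ii) gives deterministic $k_1<k_2<\cdots$, $s_i\in I_{k_i}$ and $t_i\in I_{k_i+1}$ with $\gamma_\omega^{s_i}<2^{-i}$ and $\gamma_z^{t_i}<2^{-i}$. The series $\sum_i(\|g_\omega^{s_i}\|^2+\|g_z^{t_i}\|^2)/(1+G)$ has finite mean, so it is finite a.s. By \eqref{eq:G}, it follows that $g_\omega^{s_i}\to0$ and $g_z^{t_i}\to0$ a.s.\ on $\mathcal E$.

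Fix a sample path on which this and the preceding results hold, and let $W^\star$ be an accumulation point of $\{W^{t_i}\}$. Pass to a subsequence along which $W^{t_i}\to W^\star$ and $W^{s_i}$ converges to some $W'$. By Proposition \ref{prop:limits}, both limits satisfy \eqref{kkt:a}--\eqref{kkt:d}, and
\[
\nabla_z\mathcal L(W^\star)=0,\qquad\nabla_\omega\mathcal L(W')=0.
\]
Now \eqref{eq:slow} gives $x'=x^\star$. Then \eqref{kkt:a} gives $u'=u^\star$, and \eqref{kkt:c} gives $\Lambda_j'=-\nabla B_j(u_j^\star)=\Lambda_j^\star$. By \eqref{eq:L}, the gradient $\nabla_\omega\mathcal L$ depends only on $(x,u,\Lambda)$. Therefore $\nabla_\omega\mathcal L(W^\star)=\nabla_\omega\mathcal L(W')=0$, and $W^\star$ is a KKT point.
\end{proof}

\end{document}
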